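# Sharp Limits of Sparse Dependency Conditions for Hypothesis Sketching in Continuous Kernel Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Hypothesis sketching makes online kernel selection cheap by testing each new kernel function against only $s$ earlier ones, and inserting it when the squared residual exceeds $\nu$. We determine how many insertions this restriction forces, for Gaussian kernels on the unit cube of a fixed dimension $d$ with bandwidths chosen online from a fixed interval. Put $L=\ln(1/\nu)$ and $\bar k=\min\{(d!\,s)^{1/d},L/\ln L\}$. As $s\to\infty$ and $\nu\to0$ at arbitrary relative rates, the optimal worst-case number of insertions on long sequences is
$$\exp\Big((1+o(1))\,\tfrac d2\big(L/\bar k+\ln\bar k\big)\Big).$$
For bounded $s$, the exponent is correct up to a constant factor. A local rule with $O(s^3)$ operations per test attains the bound on every sequence. The lower bound already holds for i.i.d. uniform instances, even if the learner searches its whole history for the best $s$ instances and the best bandwidth. Thus, at $\nu=1/T$ over $T$ rounds, constant $s$ forces polynomially many insertions, and a polylogarithmic number requires $s$ of order at least $(\ln T/\ln\ln T)^d$.

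## 1 Introduction

An online kernel learner must decide which instances become basis functions. The approximate linear dependency (ALD) condition inserts an instance when its kernel function is far from the span of the whole buffer [Engel *et al.*, 2004; Orabona *et al.*, 2008]. Its insertions have been bounded through the spectrum of the kernel [Sun *et al.*, 2012; Li and Liao, 2023], but each test takes time quadratic in the buffer size. The coherence condition uses one basis function at a time, and its insertions are bounded by a packing number [Richard *et al.*, 2009].

For online kernel selection in a continuous kernel space, Zhang and Liao [2020] proposed an intermediate test, the randomized linear dependency (RLD) condition, which samples a small number $s$ of basis functions. The regret bound of their algorithm OKS-SIL contains the term $\sqrt\nu T+C(\nu)$, where $C(\nu)$ is taken to be $O(\ln T)$ at $\nu=O(1/T)$. Later work studied regret in continuous kernel spaces [Zhang *et al.*, 2021] and under memory constraints [Li and Liao, 2024]. These results do not say how many insertions an $s$-term test needs, or how much a better choice of the $s$ terms could save.

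The same question arises in Gaussian process regression, where the residual is a posterior variance and one searches for good small conditioning sets [Gramacy and Apley, 2015]. Optimal rates are known for a fixed stencil that is scaled to a point [Davydov and Schaback, 2019], and lower bounds are known for spectral quantities of full kernel matrices [Janz *et al.*, 2026]. Neither controls the best of the roughly $N^s$ subsets of $N$ instances, which can be very degenerate. Using one linear factor per instance shows only that the residual is at least $N^{-O(s)}$.

This paper settles the question to first order in the exponent, in fixed dimension and for large $s$. We prove that, with high probability, among $N$ uniform instances *every* instance has squared residual at least
$$(s/N^2)^{(1+o(1))(d!\,s)^{1/d}/d}$$
against *every* set of $s$ others. We also give a local rule whose number of insertions matches the resulting lower bound on arbitrary sequences. To this order, exhaustive search and bandwidth adaptation gain nothing, and adversarial data are no harder than random data. The lower bound concerns insertions of basis functions centred at observed instances. It is not a regret bound for arbitrary learners.

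## 2 Notations and Background

Fix $d\ge1$, $\mathcal X=[0,1]^d$ and $\Omega=[\sigma_{\min},\sigma_{\max}]\subset(0,\infty)$. The letters $c,C$ denote positive constants that depend only on $d$ and $\Omega$. Let $\kappa_\sigma(x,x')=\exp(-\|x-x'\|^2/(2\sigma^2))$, with reproducing kernel Hilbert space $\mathcal H_\sigma$. For a finite set $S$, define
$$\delta_\sigma(x,S)=\min_{a}\Big\|\kappa_\sigma(\cdot,x)-\sum_{x'\in S}a_{x'}\kappa_\sigma(\cdot,x')\Big\|^2_{\mathcal H_\sigma}=\max\{f(x)^2:\|f\|_{\mathcal H_\sigma}\le1,\ f|_S=0\}.$$

An *$s$-sparse rule* sees $x_t\in\mathcal X$ and then chooses, in any manner, a bandwidth $\sigma_t\in\Omega$ and a set $S_t\subseteq\{x_1,\dots,x_{t-1}\}$ with $|S_t|\le s$. Round $t$ is an *insertion* if $\delta_{\sigma_t}(x_t,S_t)>\nu$. RLD chooses its sets in this way. We assume $L=\ln(1/\nu)\ge e$ and write
$$k=(d!\,s)^{1/d},\qquad \bar k=\min\{k,L/\ln L\},\qquad \Psi=\frac d2\Big(\frac L{\bar k}+\ln\bar k\Big).$$

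For a power series $f=\sum_\alpha f_\alpha z^\alpha$, let $\|f\|$ and $\|f\|_1$ be the $\ell_2$ and $\ell_1$ norms of its coefficients. Let $\mathcal P_K$ be the real polynomials of degree less than $K$ in each variable, and let $\mathbb D$ be the open unit disc in $\mathbb C$. We use four known results.

**(F1)** [Steinwart *et al.*, 2006] For any centre $o$, the functions $(\cdot-o)^\alpha\kappa_\sigma(\cdot,o)/(\sigma^{|\alpha|}\sqrt{\alpha!})$ form an orthonormal basis of $\mathcal H_\sigma$.

Thus $g(\cdot-o)\kappa_\sigma(\cdot,o)$ has squared norm $\sum_\alpha\alpha!\sigma^{2|\alpha|}g_\alpha^2$. Taking $o=x$ shows that $\delta_\sigma(x,S)$ is nonincreasing in $\sigma$. Taking $o=0$ then shows that, if $x\in\mathcal X$ and a polynomial $p$ satisfies $p(x)=1$ and $p|_S=0$,
$$\delta_\sigma(x,S)\ge e^{-d/\sigma_{\max}^2}\Big/\sum_\alpha\alpha!\,\sigma_{\max}^{2|\alpha|}p_\alpha^2\qquad(\sigma\in\Omega).\tag{1}$$

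**(F2)** If $\deg p\le n$ with $n\ge1$, and $|p|\le\tau$ on a subset of $\mathcal X$ of volume $v$, then $\|p\|\le(C/v)^n\tau$. This combines the inequality $\sup_{\mathcal X}|p|\le(4d/v)^n\tau$ of Brudnyi and Ganzburg [1973] with the classical bound $\|p\|\le C^n\sup_{\mathcal X}|p|$.

**(F3)** [Mahler, 1962] Polynomials of degree at most $n$ satisfy $C^{-n}\|f\|\|g\|\le\|fg\|\le C^n\|f\|\|g\|$.

**(F4)** [Ohsawa and Takegoshi, 1987] Let $\varphi$ be plurisubharmonic on $\mathbb D^j$, $j\le d$. A holomorphic function $g$ on $\{0\}\times\mathbb D^{j-1}$ with $I=\int|g|^2e^{-\varphi}<\infty$ has a holomorphic extension $\tilde g$ with $\int_{\mathbb D^j}|\tilde g|^2e^{-\varphi}\le CI$. For $j=1$, $I$ is the value of the integrand at $0$.

## 3 Local Linear Dependency Condition

We first describe the rule that attains the optimum. Fix $\zeta\in(0,1]$. Let $q$ be the largest integer such that $q\le L/\ln L$ and $D:=\binom{q+d-1}{d}\le s$. Since $j^d/d!\le\binom{j+d-1}{d}\le(j+d-1)^d/d!$ for all $j\ge1$,
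$$\max\{1,\bar k-d\}\le q\le\bar k.\tag{2}$$
Divide $\mathcal X$ into $n^d$ congruent cubic cells, where
$$n=\Big\lceil(d+1)\,\sigma_{\min}^{-1}\sqrt{d/q}\;\nu^{-(1+\zeta)/(2q)}\Big\rceil.$$

**Algorithm 1: Local Linear Dependency (LLD).** Every cell starts with an empty active set. At round $t$, given $x_t$ and any $\sigma_t\in\Omega$:

1. Let $S$ be the active set of the cell containing $x_t$, and take $S_t=S$.
2. If $\delta_{\sigma_t}(x_t,S_t)>\nu$, add $x_t$ to $S$.
3. If $|S|=D+1$, remove from $S$ a point $x$ minimizing $\delta_{\sigma_{\min}}(x,S\setminus\{x\})$.

A round takes one cell lookup and $O(s^3)$ operations. Removal by the smallest leave-one-out residual follows Nguyen-Tuong and Peters [2010].

## 4 Application to Online Kernel Selection

Zhang and Liao [2020] assume that every comparator $f\in\bigcup_{\sigma\in\Omega}\mathcal H_\sigma$ satisfies $\|f\|_{\mathcal H_{\sigma_{\min}}}\le R$. Under that assumption, LLD gives a hypothesis sketch by the usual projection argument.

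Take $\sigma_t=\sigma_{\min}$ and $f_1=0$. Let $g_t$ be the subgradient of the hinge loss at $f_t$, which is a multiple of $\kappa_{\sigma_{\min}}(\cdot,x_t)$. At an insertion, put $\tilde g_t=g_t$. Otherwise, let $\tilde g_t$ be the projection of $g_t$ onto the span of the kernel functions of $S_t$. Obtain $f_{t+1}$ by projecting $f_t-(R/\sqrt T)\tilde g_t$ onto the ball of radius $R$.

Since $\|\tilde g_t\|\le1$ and $\|g_t-\tilde g_t\|\le\sqrt\nu$ in $\mathcal H_{\sigma_{\min}}$, the analysis of online gradient descent [Zinkevich, 2003] bounds the regret by
$$\sum_t\langle\tilde g_t,f_t-f\rangle+2R\sqrt\nu T\le R\sqrt T+2R\sqrt\nu T.$$
Hence $\nu=1/T$ gives regret at most $3R\sqrt T$. Apart from a common rescaling, a round changes at most $s$ weights. Only inserted instances carry weight, so it remains to count insertions.

## 5 Theoretical Analysis

### 5.1 Main Results

**Theorem 1 (Insertion Bound).** *For every $\varepsilon\in(0,1)$ there are $s_0$ and $\nu_0$, depending on $d,\Omega,\varepsilon$, such that the following hold for all $s\ge s_0$, $\nu\le\nu_0$ and $T$.*

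*(a) LLD with $\zeta=\varepsilon/2$ makes at most $e^{(1+\varepsilon)\Psi}$ insertions, for every sequence of instances in $\mathcal X$ and bandwidths in $\Omega$.*

*(b) Let the instances be i.i.d. uniform on $\mathcal X$, and let $N=\lfloor e^{(1-\varepsilon)\Psi}\rfloor$. With probability at least $1-2/N$, every $s$-sparse rule inserts in each of the first $\min\{T,N\}$ rounds.*

*For all $s\ge1$ and sufficiently small $\nu$, both statements hold with $\zeta=1/4$ and with constants $C,c$ in place of $1+\varepsilon,1-\varepsilon$.*

Part (b) rests on the next theorem.

**Theorem 2 (Residual Bound).** *For every $\varepsilon>0$ there is $s_0=s_0(d,\Omega,\varepsilon)$ with the following property. Let $s_0\le s\le N$, and let $X$ consist of $N$ i.i.d. uniform points of $\mathcal X$. With probability at least $1-2/N$,*
$$\delta_\sigma(x,S)\ge(s/N^2)^{(1+\varepsilon)k/d}$$
*for all $x\in X$, all $S\subseteq X\setminus\{x\}$ with $|S|\le s$, and all $\sigma\in\Omega$.*

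**Remark 1.** *Set $\nu=1/T$. Since $\Psi$ decreases in $\bar k$, Theorem 1 has three consequences for uniform instances, each with probability tending to one.*

- *Constant $s$ forces polynomially many insertions in $T$.*
- *Every choice of $s$ forces at least $(\ln T)^{d-o(1)}$ insertions.*
- *For a constant $a\ge d$, the optimal number is $(\ln T)^{a+o(1)}$ when*
$$s\sim\frac1{d!}\Big(\frac d{2a-d}\cdot\frac{\ln T}{\ln\ln T}\Big)^d.$$

**Remark 2.** *OKS-SIL updates only when the hinge loss is positive. With fair random labels, this happens in each round with conditional probability at least $1/2$. In the setting of (b), with bandwidths in $\Omega$, its expected number of buffer changes is therefore at least $\min\{T,N\}/2-2$. So for constant $s$ and $\nu=1/T$, a term $C(\nu)=O(\ln T)$ cannot account for the buffer changes in general. This does not contradict the theorem of Zhang and Liao [2020], which assumes that all distinct buffered points are more than $\sqrt3\sigma_{\max}$ apart.*

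By (1), Theorem 2 asks for a polynomial of small norm that vanishes on $S$ and equals $1$ at $x$. Section 5.2 constructs one with a constant-factor loss in the exponent. Sections 5.3–5.5 treat all but a small fraction of $S$ without that loss.

### 5.2 A Coarse Residual Bound

Given $K$, let $V_J=\{f\in\mathcal P_K:f|_J=0\}$ and
$$\rho(w,J)=\max\{|f(w)|:f\in V_J,\ \|f\|\le1\}.$$
Let $\operatorname{Vol}(J)$ be the square root of the Gram determinant of the evaluation functionals at $J$, with $\operatorname{Vol}(\emptyset)=1$. For $w\notin J$, we have $\operatorname{Vol}(J\cup\{w\})=\operatorname{Vol}(J)\rho(w,J)$.

**Lemma 1.** *Let $0<\tau\le1$. Suppose that, for every $J\subseteq S$, at most $j$ points $w\in S\setminus J$ have $\rho(w,J)\le\tau$. Then, for every $x$, some $p\in\mathcal P_K$ with $p(x)=1$ and $\|p\|\le(|S|+1)^2/\tau$ vanishes on all but at most $j+1$ points of $S$.*

*Proof.* Choose $J\subseteq S$ maximizing $\operatorname{Vol}(J)\tau^{-|J|}$. Every $w\in S\setminus J$ has $\rho(w,J)\le\tau$, so $|S\setminus J|\le j$. Every $w\in J$ has $\rho(w,J\setminus\{w\})\ge\tau$. Hence some $p_w$ of norm at most $1/\tau$ equals $1$ at $w$ and vanishes on the rest of $J$.

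The polynomial $p_*=1-\sum_{w\in J}p_w$ vanishes on $J$ and has norm at most $(|S|+1)/\tau$. These $|J|+1$ polynomials sum to $1$, so one of them has modulus at least $1/(|S|+1)$ at $x$. Divide it by its value at $x$. □

**Lemma 2.** *Let $X$ consist of $N\ge2$ i.i.d. uniform points. With probability at least $1-1/N$, for all $x\in X$ and $S\subseteq X\setminus\{x\}$ there is a polynomial $p$ with*
$$p(x)=1,\qquad p|_S=0,\qquad \deg p\le C|S|^{1/d},\qquad\|p\|_1\le N^{C|S|^{1/d}}.$$
*On this event, $\delta_\sigma(x,S)\ge N^{-C|S|^{1/d}}$ for all $\sigma\in\Omega$.*

*Proof.* For $1\le m\le N$, take $K=\lfloor m^{1/d}\rfloor+1$. If $|J|\le m$, then $V_J$ contains a polynomial of norm one. By (F2), there is $\tau_m=N^{-Cm^{1/d}}$ such that $\{w\in\mathcal X:\rho(w,J)\le\tau_m\}$ has volume at most $N^{-17}$.

The probability that, for some $J\subseteq X$ with $|J|\le m$, this set contains more than $m/4$ points of $X\setminus J$ is at most
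$$N^{m+1}(N\cdot N^{-17})^{m/4}\le N^{-2m}.$$
These probabilities sum to at most $1/N$. Assume that none of these events occurs.

Let $|S|=m$. If $m=1$, then $\rho(x,S)>\tau_1$, which gives $p$. If $m\ge2$, Lemma 1 gives a factor that equals $1$ at $x$, has degree at most $dm^{1/d}$, and has $\ell_1$ norm at most $N^{Cm^{1/d}}$. It vanishes on all but at most $m/4+1\le3m/4$ points. Repeat on the remaining points and multiply the factors. The degrees and the logarithms of the norms are bounded by geometric series.

The last claim follows from (1), since $\alpha!\le(CN)^{|\alpha|}$ for the monomials of $p$. □

### 5.3 Volume of Sublevel Sets

In Sections 5.3–5.5, fix $\varepsilon\in(0,1/6]$ and take $s$ sufficiently large. Constants in $O(\cdot)$ may depend on $\varepsilon$, and $o(\cdot)$ refers to $s\to\infty$, uniformly in $N\ge s$. Put
$$\lambda=\ln(N/\sqrt s),\qquad r=k^{-1/2}e^{-\varepsilon\lambda},\qquad K=\lceil4k/\varepsilon\rceil,$$
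$$A=4+4\varepsilon^{-d},\qquad h=N^{-A},\qquad u_j=(1/d+j\varepsilon)k\lambda\quad(3\le j\le6).$$
Then $\frac12\ln N\le\lambda\le\ln N$, $K^d=O(s)$, $u_j\le2k\lambda$, and $h\le1/N\le r\le e^{-\varepsilon\lambda}/(8d)$. Write $a\lesssim b$ for $a\le e^{o(k\lambda)}b$. This absorbs factors $e^{O(k)}$ and $N^{O(1)}$.

We use the variable $z=rx$, so the sample lies in $Q=[0,r]^d$. For $w\in Q$, define the local norm
$$[f]_w=\|f(w+h\,\cdot)\|\ge|f(w)|.$$
We have $[z^\gamma]_w\le(2r)^{|\gamma|}$. Let $\Pi$ truncate a real power series to $\mathcal P_K$. Since $\sum_{j\ge K}(4dr)^j\le e^{-4k\lambda}$,
$$|g_\gamma|\le2^{|\gamma|}M\ \text{ for all }\gamma\quad\Longrightarrow\quad\|\Pi g\|\lesssim M,\quad[g-\Pi g]_w\le e^{-4k\lambda}M.\tag{3}$$

Call a power series *$\alpha$-monic* if its lexicographically least monomial is $z^\alpha$, with coefficient $1$. The next lemma supplies a substitute for the fractional power $f^\theta$. This use of (F4) comes from Demailly [1992].

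**Lemma 3.** *Let $f$ be a real $\alpha$-monic polynomial, let $0<\theta<1$, and let $\beta$ be an integer vector with $\beta\ge\theta\alpha$ coordinatewise. There is a $\beta$-monic holomorphic function $g$ on $\mathbb D^d$, with real coefficients, such that $\int_{\mathbb D^d}|g|^2|f|^{-2\theta}\le C$.*

*Proof.* Induct on the number of variables, starting from $f=g=1$ when there are none. Write $f=z_1^{\alpha_1}f_1$ and apply the induction hypothesis to $f_1(0,\cdot)$. Extend the resulting function by (F4) with $\varphi=2\theta\ln|f_1|$, and multiply it by $z_1^{\beta_1}$. The integral bound holds because $|z_1|^{2\beta_1-2\theta\alpha_1}\le1$. Finally, average $g(z)$ and $\overline{g(\bar z)}$ to obtain real coefficients. □

The following estimate is the source of the sharp constant. It is a quantitative real analogue of the inequality between colength and log canonical threshold of de Fernex *et al.* [2004]. The quantities $t_y(\alpha)$ in its proof are logarithmic Chebyshev constants in the spirit of Zaharjuta [1975] and Witt Nyström [2014].

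**Lemma 4.** *Let $V\subseteq\mathcal P_K$ be a subspace of codimension at most $s$, and let*
$$Y=\{w\in Q:[f]_w\le e^{-u_3}\|f\|\text{ for all }f\in V\}.$$
*Then $\operatorname{vol}(Y)/\operatorname{vol}(Q)\le(s/N)e^{-\varepsilon\lambda}$.*

*Proof.* Put $u=u_3$ and $v=\operatorname{vol}(Y)$. Since $r^{-d}=\sqrt{d!s}\,e^{d\varepsilon\lambda}$ and $du/k=(1+3d\varepsilon)\lambda$, it suffices to prove
$$\ln(1/v)\ge(1-o(1))\,du/k.\tag{4}$$
We may assume $v\ge e^{-du/k}$, so $\ln(1/v)=O(\lambda)$.

*Step 1: interpolation nodes.* Start with $Y_d=Y$. Given $Y_i\subset\mathbb R^i$ of volume $v_i$, with $i\ge2$, let $Y_{i-1}(\ell)$ be the set of points of $\mathbb R^{i-1}$ whose fibre in $Y_i$ has length at least $\ell$. Then $\int_{v_i/2}^1\operatorname{vol}Y_{i-1}(\ell)\,d\ell\ge v_i/2$. We can therefore choose $\ell_i$ so that $Y_{i-1}=Y_{i-1}(\ell_i)$ has volume $v_{i-1}$ with
$$\ell_iv_{i-1}\ge v_i/(2\ln(2/v_i)).$$
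With $\ell_1=v_1$, this gives $\prod_i\ell_i\ge ve^{-o(\lambda)}$.

Let $n=\lfloor k\rfloor$. A subset of $\mathbb R$ of measure at least $\ell$ contains $n+1$ increasing points with consecutive gaps at least $\ell/(2n+2)$. Choose such points $a_1(0),\dots,a_1(n)$ in $Y_1$. Recursively, choose such points $a_i(\alpha_1,\dots,\alpha_{i-1},j)$, $0\le j\le n$, in the fibre of $Y_i$ above the coordinates already chosen.

For $|\alpha|\le n$, let $w_\alpha\in Y$ have coordinates $a_i(\alpha_1,\dots,\alpha_i)$. There are $P=\binom{n+d}d=(1+o(1))s$ such nodes. The polynomial
$$\prod_{i=1}^d\prod_{j<\alpha_i}\big(z_i-a_i(\alpha_1,\dots,\alpha_{i-1},j)\big)$$
has norm at most $2^n$ and vanishes at $w_\beta$ whenever $\beta$ precedes $\alpha$ lexicographically. Its modulus at $w_\alpha$ is at least
$$\prod_i\alpha_i!\Big(\frac{\ell_i}{2n+2}\Big)^{\alpha_i}\ge e^{-d(2n+2)}\prod_i\ell_i^{\alpha_i}.$$
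Multiplying the resulting bounds on $\rho$, and using $\sum_{|\alpha|\le n}\alpha_i=Pn/(d+1)$, gives
$$\ln\operatorname{Vol}(\{w_\alpha\})\ge-\frac{sk}{d+1}\ln\frac1v-o(su).$$

*Step 2: a determinant.* On $\mathcal P_K$, define
$$\Sigma(f)=\frac1P\sum_\alpha[f]_{w_\alpha}^2,\qquad F_y(f)=\|f\|^2+e^{2y}\Sigma(f),\qquad G(y)=\tfrac12\ln\det F_y,$$
where determinants are taken in the monomial basis. Since $[f]_w\ge|f(w)|$, we have $\det F_u\ge(e^{2u}/P)^P\operatorname{Vol}(\{w_\alpha\})^2$. Hence
$$G(u)\ge su-\frac{sk}{d+1}\ln\frac1v-o(su).\tag{5}$$

Fix $\theta\in[1/2,1)$. On $V$ we have $\Sigma(f)\le e^{-2u}\|f\|^2$, so at most $s$ eigenvalues of $\Sigma$ exceed $e^{-2u}$. Each of these contributes at most $(1-\theta)u$ to $G(u)-G(\theta u)$, and every other eigenvalue contributes at most $1$. Thus
$$G(u)-G(\theta u)\le(1-\theta)su+K^d.\tag{6}$$

*Step 3: a scaling inequality.* Let
$$t_y(\alpha)=\tfrac12\ln\min\{F_y(f):f\in\mathcal P_K\text{ is }\alpha\text{-monic}\}\ge0.$$
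Gram–Schmidt orthogonalization gives $G(y)=\sum_\alpha t_y(\alpha)$. We claim that, uniformly over $\alpha,\beta\in\{0,\dots,K-1\}^d$ with $\beta\ge\theta\alpha$,
$$t_{\theta u}(\beta)\le\theta t_u(\alpha)+o(u).\tag{7}$$

Let $f$ attain $t=t_u(\alpha)$, and take $g$ from Lemma 3. Since $|f|\lesssim e^t$ on $\mathbb D^d$, we have $\|g\|_{L^2(\mathbb D^d)}\lesssim e^{\theta t}$. Orthogonality of monomials gives $|g_\gamma|\le2^{|\gamma|}\|g\|_{L^2(\mathbb D^d)}$, so (3) applies with $M\lesssim e^{\theta t}$. For $w\in Q$, the mean value inequality and Lemma 3 give
$$[g]_w\le\sup_{w+h\mathbb D^d}|g|\le Ch^{-d}\sup_{w+2h\mathbb D^d}|f|^\theta\lesssim[f]_w^\theta.$$
By Jensen's inequality, $\Sigma(g)\lesssim\Sigma(f)^\theta\le e^{2\theta(t-u)}$. Together with (3), this yields $F_{\theta u}(\Pi g)\lesssim e^{2\theta t}$. Since $\Pi g$ is $\beta$-monic, (7) follows.

Integrate (7) over $\xi\in[0,K)^d$, with $\alpha=\lfloor\xi\rfloor$ and $\beta=\lceil\theta\xi\rceil$. This gives
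$$\theta^{-d}\sum_{\beta\in[1,\theta K]^d}t_{\theta u}(\beta)\le\theta G(u)+o(su).$$
For the omitted indices, use $z^\beta$ in the definition of $t_{\theta u}(\beta)$. The $O(K^{d-1})$ indices with a zero coordinate contribute at most $u+1$ each. Indices with a coordinate above $\theta K$ contribute at most $1$ each, because $(2r)^{K/2}\le e^{-u}$. Therefore
$$G(\theta u)\le\theta^{d+1}G(u)+o(su).\tag{8}$$

*Step 4: conclusion.* By (6) and (8),
$$\frac{G(u)}{su}\le\frac{1-\theta}{1-\theta^{d+1}}+o(1).$$
As $\theta<1$ can be arbitrarily close to $1$, we get $G(u)\le(1+o(1))su/(d+1)$. Comparing with (5) proves (4). □

### 5.4 Compression

Lemma 4 does not survive a union bound over $N^s$ subspaces. We next show that a bounded number of sample points suffices to describe the relevant sets, which allows a sample compression argument [Littlestone and Warmuth, 1986]. For finite $I\subset Q$, define
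$$E_I(f)=\|f\|^2+e^{2u_5}\sum_{w\in I}[f]_w^2,$$
$$\operatorname{hull}(I)=\{w\in Q:[f]_w^2\le e^{-2u_4}E_I(f)\text{ for all }f\in\mathcal P_K\}.$$

**Lemma 5.** *There is $n_0=n_0(d,\varepsilon)$ such that every $W\subset Q$ with $|W|\le N$ has a subset $I$ with $|I|\le n_0$ and $W\subseteq\operatorname{hull}(I)$.*

*Proof.* Start with $I=\emptyset$, and repeatedly add a point $w\in W\setminus\operatorname{hull}(I)$. At such a step, there is $f\in\mathcal P_K$ with $E_I(f)=1$ and $[f]_w>e^{-u_4}$.

Let $l=\lfloor\varepsilon k/(4A)\rfloor$, and let $g$ be any polynomial of total degree at most $l$ with $\|g\|=1$. Translation by a point of $Q$ changes its norm by a factor at most $e^{O(k)}$. So $[g]_{w'}\lesssim1$ for all $w'\in Q$, and $[g]_w\gtrsim h^l\ge e^{-\varepsilon k\lambda/2}$. By (F3) and (3),
$$E_I(\Pi(fg))\lesssim1,\qquad e^{2u_5}[\Pi(fg)]_w^2\gtrsim e^{\varepsilon k\lambda}.$$

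In particular, $g\mapsto\Pi(fg)$ is injective. Its image has dimension $\binom{l+d}d\ge c_1s$, where $c_1=c_1(d,\varepsilon)>0$. On that image $E_{I\cup\{w\}}\ge e^{\varepsilon k\lambda/2}E_I$, while $E_{I\cup\{w\}}\ge E_I$ everywhere. By the min–max principle, each step raises $\ln\det E_I$ by at least $c_1\varepsilon sk\lambda/2$.

On the other hand, $0\le\ln\det E_I\le K^d\cdot O(k\lambda)=O(sk\lambda)$. So the number of steps is bounded. □

### 5.5 Proof of Theorem 2

Regard $X$ as a sample from $Q$, and put $b=\lceil\varepsilon^ds\rceil$. For $J\subseteq X$ with $|J|\le s$, let
$$Z_J=\{w\in Q:\rho(w,J)\le e^{-u_6}\}.$$
Call $w\in Z_J$ *thick* if $Z_J$ contains at least half of the cube $w+[0,h]^d$, and *thin* otherwise. We show that $X\setminus J$ has few points of either kind.

*Thin points.* The function $\rho(\cdot,J)^2$ is the sum of the squares of an orthonormal basis of $V_J$. Hence each axis-parallel line meets $Z_J$ in at most $2K$ intervals. For $y\in[0,h]^d$, translating one coordinate at a time gives
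$$\operatorname{vol}\big(Z_J\setminus(Z_J-y)\big)\le2dKhr^{d-1}.$$
Average over $y$ and apply Markov's inequality. The thin points occupy a fraction at most $4dKh/r\le N^{3-A}$ of $Q$. Thus the probability that some $J$ has $b$ thin points in $X\setminus J$ is at most
$$N^{s+1}N^{(4-A)b}\le N^{-2}.$$

*Thick points.* Call $I\subseteq X$ *small* if $|I|\le n_0$ and $\operatorname{hull}(I)$ occupies a fraction at most $(s/N)e^{-\varepsilon\lambda}$ of $Q$. The hull depends only on the points of $I$. Hence the probability that the hull of some small $I$ contains $b$ points of $X\setminus I$ is at most
$$N^{n_0+1}\Big(\frac{eN}b\cdot\frac sNe^{-\varepsilon\lambda}\Big)^b\le N^{n_0+1}\big(e\,\varepsilon^{-d}N^{-\varepsilon/2}\big)^b\le N^{-2}.$$

Assume that neither of these two events occurs and that the conclusion of Lemma 2 holds. This has probability at least $1-2/N$.

Fix $J$, and let $W$ be the set of thick points in $X\setminus J$. For $w\in W$ and $f\in V_J$, applying (F2) to $f(w+h\,\cdot)$ gives
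$$[f]_w\le e^{O(k)}e^{-u_6}\|f\|\le e^{-u_5}\|f\|.$$
Take $I\subseteq W$ from Lemma 5. Then $E_I(f)\le(1+n_0)\|f\|^2$ on $V_J$, so $\operatorname{hull}(I)$ lies in the set $Y$ of Lemma 4 for $V=V_J$. Thus $I$ is small, and $|W|\le n_0+b$. In total, $Z_J$ contains at most $2b+n_0$ points of $X\setminus J$.

*The polynomial.* Fix $x$ and $S$ as in the theorem. Lemma 1 gives $p_1\in\mathcal P_K$ with $p_1(x)=1$ and $\|p_1\|\le(s+1)^2e^{u_6}$, vanishing on all but $m\le2b+n_0+1\le3\varepsilon^ds$ points of $S$.

Lemma 2 gives $p_2$ that equals $1$ at $x$ and vanishes on those $m$ points. Since $1/r\le N$, in the variable $z$ it satisfies
$$\|p_2\|_1\le N^{Cm^{1/d}}\le e^{C\varepsilon k\lambda},$$
with constants independent of $\varepsilon$.

The product $f=p_1p_2$ has degree $O(k)$, and $\ln\|f\|\le(1/d+C\varepsilon)k\lambda$. In the original variable its coefficients are $f_\alpha r^{|\alpha|}$. Because $kr^2\to0$, we have $\alpha!(\sigma_{\max}r)^{2|\alpha|}\le1$ for all of its monomials. So (1) yields
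$$\ln\frac1{\delta_\sigma(x,S)}\le(1+C\varepsilon)\,\frac kd\ln\frac{N^2}s.$$
Rescaling $\varepsilon$ completes the proof. □

### 5.6 Proof of Theorem 1

*(a)* Fix a cell and apply (F1) at its centre $o$, with $\sigma=\sigma_{\min}$. For $x$ in the cell, put $y=\|x-o\|^2/\sigma^2\le d/(4n^2\sigma^2)$, with $n$ as in Section 3. The squared distance from $\kappa_\sigma(\cdot,x)$ to the span of the $D$ basis functions with $|\alpha|<q$ is
$$e^{-y}\sum_{j\ge q}\frac{y^j}{j!}\le\Big(\frac{ey}q\Big)^q\le(d+1)^{-2q}\nu^{1+\zeta}.$$
The projections of any $D+1$ such kernel functions satisfy a linear relation whose largest coefficient has modulus $1$. Since $D+1\le(d+1)^q$, the point removed in step 3 of LLD has squared residual at most $\nu^{1+\zeta}$.

Consider the Gram determinant of the active set at $\sigma_{\min}$. By monotonicity of $\delta_\sigma$, each insertion multiplies it by more than $\nu$. It therefore exceeds $\nu^D$ after $D$ insertions. Each later insertion, together with its removal, multiplies it by more than $\nu^{-\zeta}$. The determinant never exceeds $1$, so the cell receives at most $(1+1/\zeta)D$ insertions.

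Using $D\le q^d$ and $\ln q\le L/q$, the logarithm of the total over all cells is at most
$$\frac d2\Big(\frac{(1+\zeta)L}q+\ln q\Big)+\ln\frac C\zeta\le(1+\zeta)\frac{\bar k}q\,\Psi+\ln\frac C\zeta.$$
By (2), $\bar k/q\to1$ as $s\to\infty$ and $\nu\to0$. Also $\Psi\to\infty$, which proves (a).

*(b)* Put $s'=\min\{s,N\}$ and $k'=(d!\,s')^{1/d}$. Then $k'\le\bar k$. This is immediate if $k\le L/\ln L$. Otherwise $\Psi\le d\ln L$, so $k'\le dL^{1-\varepsilon}\le\bar k$ for small $\nu$.

Apply Theorem 2 with $s'$ to the first $N$ instances, extending the sequence if $T<N$. Every test in these rounds satisfies
$$\ln\frac1{\delta_{\sigma_t}(x_t,S_t)}\le(1+\varepsilon)k'\Big(\frac{(1-\varepsilon)L}{\bar k}+\ln\frac{\bar k}{k'}+\ln d\Big)\le(1-\varepsilon^2)L+C\bar k.$$
Since $\bar k\le L/\ln L$, the right-hand side is less than $L$ for small $\nu$. This proves (b).

For the last assertion, fix $\varepsilon=1/2$. The upper bound extends to all $s$ because $\bar k/q\le d+1$ by (2). For $s<s_0$, the lower bound follows from Lemma 2 and $\Psi\le dL$. □

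## 6 Conclusion

For Gaussian kernels in fixed dimension, we have found the optimal trade-off between the size of a dependency test and the number of insertions, to first order in the exponent for large $s$. A local rule attains it for all bandwidth sequences in $\Omega$, and no choice of earlier instances improves on it to this order. Two questions remain open here: the exact exponent for a fixed small $s$, and the dependence of $s_0$ on the dimension.

## References

[Brudnyi and Ganzburg, 1973] Yu. A. Brudnyi and M. I. Ganzburg. On an extremal problem for polynomials in $n$ variables. *Mathematics of the USSR-Izvestiya*, 7:345–356, 1973.

[Davydov and Schaback, 2019] O. Davydov and R. Schaback. Optimal stencils in Sobolev spaces. *IMA Journal of Numerical Analysis*, 39(1):398–422, 2019.

[de Fernex *et al.*, 2004] T. de Fernex, L. Ein, and M. Mustață. Multiplicities and log canonical threshold. *Journal of Algebraic Geometry*, 13:603–615, 2004.

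[Demailly, 1992] J.-P. Demailly. Regularization of closed positive currents and intersection theory. *Journal of Algebraic Geometry*, 1:361–409, 1992.

[Engel *et al.*, 2004] Y. Engel, S. Mannor, and R. Meir. The kernel recursive least-squares algorithm. *IEEE Transactions on Signal Processing*, 52(8):2275–2285, 2004.

[Gramacy and Apley, 2015] R. B. Gramacy and D. W. Apley. Local Gaussian process approximation for large computer experiments. *Journal of Computational and Graphical Statistics*, 24(2):561–578, 2015.

[Janz *et al.*, 2026] D. Janz, A. Akhavan, and A. B. Tsybakov. Maximum effective dimension and information gain. arXiv:2608.24450, 2026.

[Li and Liao, 2023] J. Li and S. Liao. Improved kernel alignment regret bound for online kernel learning. In *Proceedings of AAAI*, 2023.

[Li and Liao, 2024] J. Li and S. Liao. Learnability in online kernel selection with memory constraint via data-dependent regret analysis. arXiv:2407.00916, 2024.

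[Littlestone and Warmuth, 1986] N. Littlestone and M. Warmuth. Relating data compression and learnability. Technical report, University of California, Santa Cruz, 1986.

[Mahler, 1962] K. Mahler. On some inequalities for polynomials in several variables. *Journal of the London Mathematical Society*, 37:341–344, 1962.

[Nguyen-Tuong and Peters, 2010] D. Nguyen-Tuong and J. Peters. Incremental sparsification for real-time online model learning. In *Proceedings of AISTATS*, pages 557–564, 2010.

[Ohsawa and Takegoshi, 1987] T. Ohsawa and K. Takegoshi. On the extension of $L^2$ holomorphic functions. *Mathematische Zeitschrift*, 195:197–204, 1987.

[Orabona *et al.*, 2008] F. Orabona, J. Keshet, and B. Caputo. The Projectron: A bounded kernel-based Perceptron. In *Proceedings of ICML*, pages 720–727, 2008.

[Richard *et al.*, 2009] C. Richard, J. C. M. Bermudez, and P. Honeine. Online prediction of time series data with kernels. *IEEE Transactions on Signal Processing*, 57(3):1058–1067, 2009.

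[Steinwart *et al.*, 2006] I. Steinwart, D. Hush, and C. Scovel. An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. *IEEE Transactions on Information Theory*, 52:4635–4643, 2006.

[Sun *et al.*, 2012] Y. Sun, F. Gomez, and J. Schmidhuber. On the size of the online kernel sparsification dictionary. In *Proceedings of ICML*, 2012.

[Witt Nyström, 2014] D. Witt Nyström. Transforming metrics on a line bundle to the Okounkov body. *Annales Scientifiques de l'École Normale Supérieure*, 47:1111–1161, 2014.

[Zaharjuta, 1975] V. P. Zaharjuta. Transfinite diameter, Čebyšev constants, and capacity for compacta in $\mathbb C^n$. *Mathematics of the USSR-Sbornik*, 25:350–364, 1975.

[Zhang and Liao, 2020] X. Zhang and S. Liao. Hypothesis sketching for online kernel selection in continuous kernel space. In *Proceedings of IJCAI*, pages 2498–2504, 2020.

[Zhang *et al.*, 2021] X. Zhang, S. Liao, J. Xu, and J.-R. Wen. Regret bounds for online kernel selection in continuous kernel space. In *Proceedings of AAAI*, 2021.

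[Zinkevich, 2003] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In *Proceedings of ICML*, pages 928–936, 2003.
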